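# BAYES ESTIMATION FROM A MARKOV RENEWAL PROCESS IN EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

Dirichlet and Beta process priors are known to be conjugate for a finite-state Markov renewal process when sojourn times do not depend on the destination and observation begins at a transition. We derive the posterior allowing destination-dependent sojourns and a start in equilibrium. For $n$ equilibrium records of an irreducible process on windows of one fixed length, time reversal leads to an explicit product of Dirichlet, Beta and Beta process laws. Suppose that the prior parameters are regular and that the true sojourn distributions are continuous, have finite means and put mass beyond the window. Then the posterior has a density relative to this product law, and each moment of the density is bounded in probability as $n$ grows. Under the same conditions a Bernstein–von Mises theorem holds at ages below the window length, and the Bayes estimator is asymptotically efficient.

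*Key words and phrases.* Markov renewal process, window censoring, Beta processes, time reversal, Bernstein–von Mises theorem.

**1. Introduction.** This paper concerns the posterior law of the transition distributions of a finite-state Markov renewal process. The transition matrix has a Dirichlet prior, and the cumulative hazards of the sojourn times have the Beta process priors of Hjort (1990). Phelan (1990, Theorem 3.1) proved that this family is conjugate under two assumptions: the length of a sojourn is independent of the state entered next, and observation begins at a transition. The first cannot be removed by adjoining the next state to the current one, because the destination of the last sojourn is never seen. The second excludes a system that was already running when the study began.

We allow destination-dependent sojourns and a start in equilibrium. Theorem 3.1 gives the posterior and contains Phelan's theorem. In general the posterior is no longer a product, and the question is how far from a product it is. We answer this for $n$ equilibrium records on windows of a common length $t$. The method is to read each record backward. In that direction the censored sojourn has both of its states known, so a conjugate update is available, and what remains is the likelihood of the final segments. The main result, Theorem 3.2, shows that this remainder changes the conjugate law only by a density with moments bounded in probability, although it involves all $n$ records. It also gives a Gaussian limit for the posterior and the efficiency of the Bayes estimator. It requires regular prior parameters, and continuous true sojourn distributions with finite means and mass beyond $t$.

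Among later Bayesian work, Bulla and Muliere (2007) and Arfè, Peluso and Muliere (2021) obtain priors from reinforced processes. The latter prove conjugacy in discrete time with countably many states, and comment on destination-dependent sojourns. Kim, James and Weissbach (2012) give a conjugate prior for Markov multistate processes. Epifani, Ladelli and Pievatolo (2014) impute the unseen destination in a Weibull model, and Barbu, Gayraud, Limnios and Votsi (2019) derive posterior contraction rates. Kim and Lee (2004) prove a Bernstein–von Mises theorem for right-censored lifetimes, where the posterior keeps independent increments.

The work we know on equilibrium windows is not Bayesian. Vardi (1982) and Soon and Woodroofe (1996) study maximum likelihood for a renewal process, and Alvarez (2005) proves consistency of a penalized estimator for a semi-Markov process. A difficulty in such problems is that the number at risk vanishes as the age approaches $t$. In the related line-segment problem, van der Laan (1996) attains efficiency by grouping the data. See Gill and Keiding (2010), who also remark that product-limit estimators may be formed backward in time. We need no grouping or smoothing. The reversal property of the Dirichlet law that we use is due to Sabot (2011).

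Section 2 describes the records and the prior. Section 3 states the two theorems, establishes four propositions and then proves the theorems. Section 4 discusses the estimators and the limits of the results.

## 2. Markov renewal records and the prior.

2.1. *Markov renewal records.* Let $E=\{1,\dots,m\}$, and let $\mathcal E\subset E\times E$ be the set of permitted transitions. Partition $\mathcal E$ into *types* $\kappa$, so that all transitions of one type leave the same state. We consider Markov renewal processes $(J_l,S_l)$, $l\ge0$, with transition distributions

$$Q_{ij}(s)=M_{ij}\phi_\kappa(s),\qquad G_\kappa(s)=1-\phi_\kappa(s)=\prod_{(0,s]}(1-dA_\kappa),\qquad (i,j)\in\kappa. \tag{2.1}$$

Here $M$ is a Markov matrix with support $\mathcal E$ and $A_\kappa$ is a cumulative hazard. We also write $\phi_{ij}$ and $G_{ij}$, and put $\bar G_i=\sum_jM_{ij}G_{ij}$. One type for each state gives Phelan's model. One type for each transition leaves the $Q_{ij}$ unrestricted.

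A *record* is the path of the process on a window $[0,t]$. Let $I$ be its state at time $t$ and $V$ the observed length of the sojourn then in progress. A record with no transition is *empty*, and has $V=t$. A record is *ordinary* if a sojourn in a given state begins at time 0.

Suppose that $\mathcal E$ is strongly connected and that the means $\mu_i=\int_0^\infty\bar G_i$ are finite. Let $\pi$ be the invariant law of $M$ and put $\lambda_i=\pi_i/\sum_j\pi_j\mu_j$. A record is *in equilibrium* if $(J_0,J_1,S_1)$ has law $\lambda_iM_{ij}G_{ij}(u)\,du$ and the process follows (2.1) thereafter. Transitions from $i$ to $j$ then occur at the constant mean rate $\lambda_iM_{ij}$, since these rates solve the Markov renewal equation.

An equilibrium record with states $j_0,\dots,j_L$, first transition at $u$ and complete sojourns $x_2,\dots,x_L$ has probability element

$$\lambda_{j_0}M_{j_0j_1}G_{j_0j_1}(u)\,du\ \Big\{\prod_{l=2}^LM_{j_{l-1}j_l}\phi_{j_{l-1}j_l}(dx_l)\Big\}\ \bar G_{j_L}(v), \tag{2.2}$$

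where $v=t-u-\sum x_l\ge0$. For an ordinary record the factor before the braces is absent, $u=0$, and the product starts at $l=1$. Define

$$\nu_i=\int_0^t\bar G_i,\qquad \tau_i=\int_t^\infty\bar G_i,\qquad a_i=\lambda_i\mu_i,\qquad q_i=\frac{\tau_i}{\mu_i},\qquad f_i=\frac{\bar G_i}{\nu_i}\ \text{ on }(0,t).$$

An empty equilibrium record in state $i$ has probability $\lambda_i\tau_i=a_iq_i$.

Let $R_{ji}=\pi_iM_{ij}/\pi_j$ be the reversed matrix. Using $\lambda_iM_{ij}=\lambda_jR_{ji}$ and exchanging the variable $u$ for $v$, we can write (2.2) as

$$a_{j_L}(1-q_{j_L})f_{j_L}(v)\,dv\ \Big\{\prod_{l=2}^LR_{j_lj_{l-1}}\phi_{j_{l-1}j_l}(dx_l)\Big\}\ R_{j_1j_0}G_{j_0j_1}(u). \tag{2.3}$$

This is the *backward construction* of the record. Draw $I$ from $a$, and declare the record empty with probability $q_I$. Otherwise draw $V$ from $f_I$. Then alternately draw the preceding state from $R$ and the preceding sojourn from the appropriate $\phi_{ij}$, until a sojourn is censored at time 0.

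The law of the record therefore depends only on

$$\theta=(R,q,G),\qquad G=(G_\kappa(s);\ 0\le s\le t).$$

Indeed $R$ determines $\pi$ and $M$ smoothly, and $\mu_i=\nu_i/(1-q_i)$.

2.2. *The prior.* We write $M\sim\mathrm{Dir}(\beta)$ if the rows of $M$ are independent Dirichlet vectors with parameters $\beta_{ij}>0$, $(i,j)\in\mathcal E$. Let $c$ be positive and piecewise continuous, and let $b$ be a cumulative hazard with finitely many jumps. We write $A\sim\mathrm{Beta}(c,b)$ for the following pure-jump process with independent increments. At a discontinuity of $b$ its jump is $\mathrm{Beta}(c\Delta b,c(1-\Delta b))$. Elsewhere its jumps form a Poisson process with intensity $c(s)x^{-1}(1-x)^{c(s)-1}dx\,db(s)$. Its mean is $b$, its variance is $\int(1-\Delta b)\,db/(c+1)$, and its product integral has mean $\prod(1-db)$.

Under the prior, $M\sim\mathrm{Dir}(\beta)$ and $A_\kappa\sim\mathrm{Beta}(c_\kappa,b_\kappa)$, all independently. When equilibrium records are present, we assume that $\mathcal E$ is strongly connected and that the $\mu_i$ are almost surely finite. We use two known results.

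*Conjugacy* [Hjort (1990, Corollary 4.1)]. Let $A\sim\mathrm{Beta}(c,b)$ be the cumulative hazard of conditionally independent lifetimes, some observed exactly and the others known to exceed fixed values. Let $N$ and $Y$ be their counting and risk processes. The posterior of $A$ is $\mathrm{Beta}(c+Y,\int(c\,db+dN)/(c+Y))$.

*Reversal* [Sabot (2011, Lemma 1); Sabot and Tournier (2011, Proposition 1)]. Let $\mathcal E$ be strongly connected and $M\sim\mathrm{Dir}(\alpha)$. If $\alpha_{i\cdot}=\alpha_{\cdot i}$ for all $i$, where a dot denotes summation, then $R\sim\mathrm{Dir}(\alpha^{\mathsf T})$.

DEFINITION 2.1. The prior is *regular* if each $b_\kappa$ is continuous, each $c_\kappa$ is bounded away from 0 and $\infty$, and on $(t,\infty)$ each $b_\kappa$ has a piecewise-continuous density bounded away from 0 and $\infty$.

For a regular prior, put $r_\kappa=\int_t^\infty G_\kappa/G_\kappa(t)$. These variables depend only on the increments of the $A_\kappa$ after $t$, so they are independent of one another and of $(M,G)$. With $M_\kappa=\sum_{(i,j)\in\kappa}M_{ij}$ we have $\tau_i=\sum_\kappa M_\kappa G_\kappa(t)r_\kappa$, the sum being over the types that leave $i$. For positive numbers $\alpha_\kappa$, let $g_i(\,\cdot\,;\alpha)$ be the density of $\log\sum_\kappa\alpha_\kappa r_\kappa$. Its existence is shown in Proposition 3.1.

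**3. Bayes estimation.** The data are finitely many records, independent given the parameter. Let $\tilde N_{ij}$ count the observed transitions from $i$ to $j$. Let $N_\kappa(s)$ count the completely observed sojourns of type $\kappa$ with length at most $s$. Let $Y_\kappa(s)$ count the sojourns of type $\kappa$ that *end* inside a window and have observed length at least $s$. Thus $Y_\kappa$ includes the initial segments of nonempty equilibrium records and excludes all final segments. Put

$$C_\kappa=c_\kappa+Y_\kappa,\qquad B_\kappa(s)=\int_0^s\frac{c_\kappa\,db_\kappa+dN_\kappa}{C_\kappa}.$$

Suppose that $n_i$ records have $I=i$. Let $e_i$ of them be empty, and let the other $k_i$ have final segments $V_{i1},\dots,V_{ik_i}$. When all $e_i,k_i\ge1$, define the *reference law* $\Pi^*$ of $\theta$ by taking, independently,

$$R\sim\mathrm{Dir}\big((\beta+\tilde N)^{\mathsf T}\big),\qquad q_i\sim\mathrm{Beta}(e_i,k_i),\qquad A_\kappa\sim\mathrm{Beta}(C_\kappa,B_\kappa).$$

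Its expectation operator is $E^*$.

THEOREM 3.1. (a) *For any finite collection of ordinary and equilibrium records, of possibly different lengths, the posterior of $(M,A)$ has density proportional to $\prod_{\rm records}\ell$ relative to $\mathrm{Dir}(\beta+\tilde N)\otimes\bigotimes_\kappa\mathrm{Beta}(C_\kappa,B_\kappa)$. Here $\ell=\bar G_I(V)$ for an ordinary record, $\ell=\lambda_{J_0}\bar G_I(V)$ for a nonempty equilibrium record, and $\ell=\lambda_I\int_V^\infty\bar G_I$ for an empty equilibrium record.*

(b) *Suppose that the prior is regular, all records are in equilibrium with length $t$, and all $e_i,k_i\ge1$. Then the posterior of $\theta$ has density $w/E^*w$ relative to $\Pi^*$, where*

$$w(\theta)=\varpi(\theta)\prod_ia_i^{n_i}\prod_{l=1}^{k_i}f_i(V_{il}),\qquad \varpi(\theta)=\prod_i\pi_i^{\beta_{\cdot i}-\beta_{i\cdot}}\,g_i\big(\log\tau_i;(M_\kappa G_\kappa(t))_\kappa\big). \tag{3.1}$$

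For one ordinary record and one type for each state, $\ell$ is the survival function of a single Beta process. By conjugacy it adds $1(s\le V)$ to the corresponding risk process, and (a) becomes Theorem 3.1 of Phelan (1990).

Now let $n$ independent equilibrium records of length $t$ come from a fixed process, whose parameters carry the superscript 0. The posterior is always taken in the version (3.1), which is defined with probability tending to one.

Let $\mathbb H$ be the Hilbert space of triples $x=(x^R,x^q,x^G)$, where $x^R$ is supported on the reversed edges and has zero row sums, $x^q\in\mathbb R^m$, and $x^G_\kappa\in L^2(0,t)$. Let $\mathbb D$ consist of those $x$ for which $x^G$ is right-continuous with left limits on $[0,t)$. Convergence in $\mathbb D$ means convergence both in $\mathbb H$ and in the Skorohod topology on $[0,t)$. All our limits are continuous, so the latter amounts to uniform convergence on $[0,\sigma]$ for each $\sigma<t$.

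Define

$$y_\kappa(s)=(t-s)\,G^0_\kappa(s)\sum_{(i,j)\in\kappa}\lambda_i^0M^0_{ij}.$$

Let $W$ be centered Gaussian with the following independent components. Row $j$ of $W^R$ has covariance $(\operatorname{diag}R^0_j-R^0_jR_j^{0\mathsf T})/(\lambda^0_jt)$. The variance of $W^q_i$ is $q_i^0(1-q_i^0)/a_i^0$. Finally $W^G_\kappa=-G^0_\kappa\xi_\kappa$, where $\xi_\kappa$ has independent increments and variance $\int_0^sdA^0_\kappa/y_\kappa$. Under the hypotheses below, $\int_0^t(t-s)\,dA_\kappa^0/y_\kappa<\infty$, so $W\in\mathbb D$. Let $\Sigma$ be its covariance operator on $\mathbb H$.

An overdot denotes a derivative at $\theta^0$. The score of the pair $(I,V)$ in the direction $x$ is

$$Kx=\frac{\dot a_I(x)}{a^0_I}+1(V<t)\,\frac{\dot f_I(x)(V)}{f^0_I(V)}.$$

This defines a bounded operator from $\mathbb H$ to the centered square-integrable functions of $(I,V)$. Let $\tilde W$ have the law of $W$ reweighted by $\exp(-\frac12\|KW\|^2)$. It is centered Gaussian with covariance

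$$\tilde\Sigma=\Sigma(1+K^*K\Sigma)^{-1}=\Sigma-\Sigma K^*(1+K\Sigma K^*)^{-1}K\Sigma. \tag{3.2}$$

THEOREM 3.2. *Let $\mathcal E$ be strongly connected and the prior regular. Suppose that $M^0$ has support $\mathcal E$, and that each $\phi^0_\kappa$ is continuous, has a finite mean and satisfies $\phi_\kappa^0(t)<1$. Let $\tilde\theta_n$ be the posterior mean of $\theta$ given $n$ equilibrium records of length $t$. Then, as $n\to\infty$:*

(a) *$E^*(w/E^*w)^p=O_P(1)$ for every $1\le p<\infty$.*

(b) *The posterior law of $\sqrt n(\theta-\tilde\theta_n)$ converges weakly in $\mathbb D$, in probability, to the law of $\tilde W$.*

(c) *$\sqrt n(\tilde\theta_n-\theta^0)$ converges in law in $\mathbb D$ to $\tilde W$. For every $\psi\in\mathbb H$, $\langle\psi,\tilde\theta_n-\theta^0\rangle$ is asymptotically linear with the efficient influence function.*

Four propositions precede the proofs. The first deals with the part of the prior beyond the window. Its density formula is an inhomogeneous form of an equation of Carmona, Petit and Yor (1997).

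PROPOSITION 3.1. *For a regular prior, $g_i(z;\alpha)$ exists and is positive, jointly continuous and bounded.*

PROOF. Consider one type and shift the ages by $t$. Then $r=\int_0^\infty G$, where $G$ comes from a Beta process with Lévy density

$$0<k(s,x)\le\bar k(x)=\mathrm{const}\cdot x^{-1}(1-x)^{\inf c-1}.$$

We have $\mathbb Er^2\le2\int s\,\mathbb EG(s)\,ds<\infty$ and $\sum_sG(s-)\Delta A(s)=1$. Inserting a jump $x$ at age $s$ changes $r$ to $r-x\int_s^\infty G$. The Mecke formula for Poisson processes therefore gives, for $\chi\ge0$,

$$\mathbb E\chi(r)=\mathbb E\int_0^1\!\!\int_0^\infty\chi\Big(r-x\int_s^\infty G\Big)\,xG(s)\,k(s,x)\,ds\,dx.$$

Let $s(x,z)$ solve $e^z=r-x\int_s^\infty G$. Changing variables shows that $\log r$ has density

$$\gamma(z)=e^z\,\mathbb E\int_0^11\{(1-x)r<e^z<r\}\,k(s(x,z),x)\,dx. \tag{3.3}$$

Replacing $k$ by $\bar k$ gives the majorant $\bar\gamma(z)=e^z\int_0^\infty\Lambda(u)\gamma(z+u)\,du$, where $\Lambda(u)=\int_{1-e^{-u}}^1\bar k$ is square integrable.

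Put $\gamma_j(z)=e^{jz}\gamma(z)$. Then $\gamma_2\in L^1$ and $\gamma_1(z)\le\int_0^\infty e^{-2u}\Lambda(u)\gamma_2(z+u)\,du$, so $\gamma_1\in L^2$. Hence $\bar\gamma(z)=\int_0^\infty e^{-u}\Lambda(u)\gamma_1(z+u)\,du$ is a convolution of two $L^2$ functions, and is bounded and continuous.

At each fixed $z$, the integrand of (3.3) and its majorant are continuous in $z$ for almost every path and $x$. Dominated convergence with convergent majorants shows that $\gamma$ is continuous. On any bounded interval $A$ is arbitrarily small with positive probability. Thus $r$ is unbounded, and (3.3) gives $\gamma>0$.

Finally, the partial derivatives of $\log\sum\alpha_\kappa r_\kappa$ with respect to the $\log r_\kappa$ sum to one. Insert this identity in an expectation and change one variable in each term. With $\gamma_\kappa$ the density of $\log r_\kappa$, this gives

$$g_i(z;\alpha)=\sum_\kappa\mathbb E\,\gamma_\kappa\Big(\log\frac{e^z-\sum_{\kappa'\ne\kappa}\alpha_{\kappa'}r_{\kappa'}}{\alpha_\kappa}\Big),$$

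the integrand being zero when the numerator is not positive. Boundedness and positivity are immediate, and continuity follows by bounded convergence. □

The next three propositions assume the hypotheses of Theorem 3.2. We drop the subscripts $i$ and $\kappa$ where no confusion results. The sign $\lesssim$ hides a constant. The letter $H$ denotes a positive $O_P(1)$ function of the data, free of $s$ and $\sigma$, that may change at each appearance. Probability statements involving $\theta$ refer to the data together with a draw from $\Pi^*$. A family $X_{n,\sigma}$ is *negligible* if $\lim_{\sigma\uparrow t}\limsup_nP(|X_{n,\sigma}|>\varepsilon)=0$ for every $\varepsilon>0$.

Put $\rho(s)=1+n(t-s)$ and

$$Z_\kappa=N_\kappa-\int_0^\cdot Y_\kappa\,dA^0_\kappa,\qquad D_i(s)=\#\{l:V_{il}\ge s\}-k_i\int_s^tf_i^0,$$

$$\Omega(s)=\sup_{s\le u\le t}\Big\{\sum_\kappa|Y_\kappa-ny_\kappa|(u)+\sum_i|D_i(u)|\Big\}.$$

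The backward construction and the constancy of the transition rates give $\mathbb EY=ny$ and $\mathbb E\,dN=ny\,dA^0$. Complete sojourns are almost surely distinct.

PROPOSITION 3.2. (i) *The process $n^{-1/2}(Y-ny,Z,D)$ converges in law, uniformly on $[0,t]$, to a continuous limit.*

(ii) *There is a constant $\delta>0$ such that $\delta\rho\le Y+H$, $\rho\le HC$ and $\Omega\le H\rho$ on $[0,t]$. For any $H_1=O_P(1)$ we also have $H_1(\Omega+\sqrt\rho)\le H+Y/2$.*

(iii) *$\int_\sigma^t(\rho+\Omega^2)\,dB/C$ is negligible, and $\int_0^t(\rho+\Omega^2)\,dB/C=O_P(1)$.*

PROOF. The contributions of one record to $N$, to $Y$ and to each of the two terms of $D$ are monotone in $s$, so they form Vapnik–Chervonenkis classes. They have continuous means and are bounded by the number of transitions, which has all moments. This gives (i).

For $s>t/2$ a record has at most one sojourn of observed length at least $s$. Hence the classes that define $\Omega(s)$ have envelopes with second moment $\lesssim t-s$. For such classes, the second moment of the supremum of the empirical process is at most a constant times that of the envelope [van der Vaart and Wellner (1996, Theorem 2.14.1)]. Thus

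$$\mathbb E\,\Omega(s)^2\lesssim n(t-s). \tag{3.4}$$

Apply Chebyshev's inequality at the points where $n(t-s)=2^j\wedge nt$, and use the monotonicity of $\Omega$. For each $\varepsilon>0$ this gives

$$P\Big(\sup_s\{\Omega(s)-\varepsilon\rho(s)\}>x\Big)\lesssim\sum_{j\ge0}\frac{2^j}{(x+\varepsilon2^{j-1})^2}\to0\qquad(x\to\infty),$$

uniformly in $n$. Since $y(s)\ge2\delta(t-s)$ for some $\delta>0$, and $\inf c>0$, all of (ii) follows.

By (ii), $dB/C\le H(db+dN)/\rho^2$. For $s>t/2$, deleting one record changes $\Omega(s)$ by a bounded amount, and the result is independent of that record. Treating each record's share of $N$ in this way and using (3.4), we get, for $\sigma>t/2$,

$$\mathbb E\int_\sigma^t\frac{\rho+\Omega^2}{\rho^2}\,(db+dN)\lesssim\omega(\sigma):=\int_\sigma^td(A^0+b).$$

By continuity, $\omega(\sigma)\to0$ as $\sigma\uparrow t$. For fixed $\sigma$, the integral in (iii) over $[0,\sigma]$ is $O_P(1)$ by (i). □

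We shall use an elementary fact about Stieltjes integrals on a compact interval. Suppose that $z_n\to z$ and $h_n\to h$ uniformly, with continuous limits, and that the $h_n$ have uniformly bounded variation. Then

$$\int h_n\,dz_n\to\int h\,dz\quad\text{uniformly over subintervals}, \tag{3.5}$$

the limit being defined by partial integration. To see this, approximate $z$ by a piecewise-linear function and integrate the error by parts.

Next consider directions $x$ with $x^G_\kappa=-G_\kappa^0\int_0^\cdot h_\kappa\,dA^0_\kappa$ and $\int h_\kappa^2y_\kappa\,dA_\kappa^0<\infty$. Using the counts of a single record, define

$$\zeta(x)=\sum_{(i,j)\in\mathcal E}\tilde N_{ij}\frac{x^R_{ji}}{R^0_{ji}}+x^q_I\,\frac{1(V=t)-q_I^0}{q_I^0(1-q^0_I)}+\sum_\kappa\int h_\kappa\,dZ_\kappa.$$

By (2.3), the score of a record is $\zeta(x)+Kx$. It is a sum of martingale differences, one for each step of the backward construction. Hence $\zeta(x)$ is orthogonal to the range of $K$, and

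$$\mathbb E\zeta(x)^2=\sum_{(i,j)\in\mathcal E}\lambda^0_jt\,\frac{(x^R_{ji})^2}{R^0_{ji}}+\sum_i\frac{a_i^0(x_i^q)^2}{q_i^0(1-q_i^0)}+\sum_\kappa\int h_\kappa^2y_\kappa\,dA^0_\kappa.$$

The direction $\Sigma\psi$ is of this form, with $h(s)=-y(s)^{-1}\int_s^t\psi^GG^0$. Polarization and Fubini's theorem give

$$\mathbb E\,\zeta(\Sigma\psi)\zeta(x)=\langle\psi,x\rangle. \tag{3.6}$$

Write $\mathbb S_n$ for $n^{-1/2}$ times the sum over records. Let $\hat\theta=E^*\theta$, so that $\hat G=\prod(1-dB)$. Other hatted quantities are evaluated at $\hat\theta$. Put

$$U_n=\sqrt n(\hat\theta-\theta^0),\qquad W_n=\sqrt n(\theta-\hat\theta).$$

For a finite signed measure $\eta$ on $(0,t)$, write $\eta(h)=\int h\,d\eta$ and $\eta^*(s)=\sup_{u\ge s}|\eta([u,t))|$.

PROPOSITION 3.3. (i) *The sequence $U_n$ is tight in $\mathbb D$ with continuous limit points, and $\langle\psi,U_n\rangle=\mathbb S_n\zeta(\Sigma\psi)+o_P(1)$ for each $\psi\in\mathbb H$. Also $\sup_{[0,t]}|\hat G-G^0|=o_P(1)$.*

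(ii) *The $\Pi^*$-law of $W_n$ converges weakly in $\mathbb D$, in probability, to that of $W$. Both $E^*\|W_n\|^2$ and $E^*\sup_{[0,\sigma]}|W_n^G|^2$ are $O_P(1)$, and $E^*\sup_{[0,t]}|G-\hat G|^2=o_P(1)$.*

(iii) *We have $E^*\eta(G-\hat G)^2\le4\int\eta^{*2}\,dB/C$. If $2\eta^*\le x+Y/2$ on $[0,t]$ for a number $x$, then*

$$E^*\exp|\eta(G-\hat G)|\le2\exp\Big(32e^{x+1}\int_0^t\eta^{*2}\,\frac{dB}C\Big).$$

PROOF. For $R$ and $q$, the assertions are the usual expansions of sample proportions and the normal approximation to a Dirichlet law. We treat $G$.

(i) Duhamel's equation reads

$$\frac{\hat G(u)}{G^0(u)}-1=-\int_0^u\frac{\hat G(s-)}{G^0(s)}\,\frac{dZ+c\,d(b-A^0)}{C}. \tag{3.7}$$

On $[0,\sigma]$, Proposition 3.2(i) gives $B\to A^0$ and $\hat G\to G^0$ uniformly. Replacing $C$ by $Y$ and dropping the term in $c$ changes (3.7) by $O_P(1/n)$. Then (3.5) gives

$$U_n^G=-G^0\,n^{-1/2}\int_0^\cdot\frac{dZ}y+o_P(1) \tag{3.8}$$

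uniformly on $[0,\sigma]$.

Now let $\sigma>t/2$. Beyond $\sigma$ each record contributes at most one lifetime, possibly censored, and $\mathbb E\,dN=\mathbb EY\,dA^0$. Thus $Z-Z(\sigma)$ is the usual counting process martingale for the filtration generated by these lifetimes, with predictable variation $\int Y\,dA^0$. Moreover $Y(s)$ is binomial, so $\mathbb E(1/C)\lesssim1/\rho$.

Define $\Phi$ on $[\sigma,t]$ by $\hat G/G^0=(1+\Phi)\,\hat G(\sigma)/G^0(\sigma)$. It satisfies (3.7) restarted at $\sigma$, in which the first factor of the integrand is bounded and predictable. Its martingale part $\Phi_1$ and remaining part $\Phi_2$ therefore obey

$$\mathbb E\{n\|\Phi_1\|_2^2+\Phi_1(t)^2\}\lesssim\int_\sigma^t\rho\,\mathbb E(1/C)\,dA^0\lesssim\omega(\sigma),$$

$$\mathbb E\{\sqrt n\|\Phi_2\|_2+|\Phi_2(t)|\}\lesssim\int_\sigma^t\sqrt\rho\;\mathbb E(1/C)\,d(A^0+b)\lesssim\omega(\sigma).$$

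The second line uses Minkowski's inequality. Likewise $\mathbb E\|n^{-1/2}\int_\sigma^\cdot dZ/y\|_2^2\lesssim\omega(\sigma)$, the norms here being those of $L^2(\sigma,t)$. Hence (3.8) also holds in $L^2(0,t)$, the sequence is tight, and $\hat G(t)\to G^0(t)$. Monotonicity gives uniform consistency on $[0,t]$. Fubini's theorem in (3.8) gives the expansion of $\langle\psi,U_n\rangle$.

(ii) Under $\Pi^*$, $A-B$ is a martingale with independent increments and variance measure at most $dB/C$, and

$$G(u)-\hat G(u)=-\hat G(u)\int_0^u\frac{G(s-)}{\hat G(s)}\,d(A-B)(s). \tag{3.9}$$

Proposition 3.2(iii) implies that $\int_0^tdB/C=o_P(1)$ and $\int_0^\sigma dB/C=O_P(1/n)$. Since $1/\hat G(t)=O_P(1)$, the moment bounds follow from that proposition and Doob's inequality.

On $[0,\sigma]$ the variance function of $\sqrt n(A-B)$ tends to $\int dA^0/y$. The expected sum of the absolute cubes of its jumps is $\lesssim n^{3/2}\int_0^\sigma(db+dN)/C^3=O_P(n^{-1/2})$. So it converges to $\xi$ by the functional central limit theorem. By the $L^2$ isometry, the ratio in (3.9) may be replaced by 1 on $[0,\sigma]$. The contribution of the ages $s>\sigma$ to $W_n^G$ has expected squared $L^2$ norm at most $H\int_\sigma^t\rho\,dB/C$, which is negligible.

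(iii) Integrating (3.9) gives

$$\eta(G-\hat G)=-\int_0^t\Theta(s)\frac{G(s-)}{\hat G(s)}\,d(A-B)(s),\qquad\Theta(s)=\int_{[s,t)}\hat G\,d\eta. \tag{3.10}$$

Since $\hat G/\hat G(s)$ decreases from 1 on $[s,t)$, the predictable integrand is bounded by $\bar h=2\eta^*$. This proves the variance bound.

Put $C'=C-\Delta N$. The hypothesis implies that $e^{\bar hz}\le e^{x+1}(1-z)^{-C'/2}$ for $0<z<1$. The Poisson jumps of $A$ have intensity $z^{-1}(1-z)^{C-1}dz\,c\,db$, and its fixed jumps are $\mathrm{Beta}(1,C')$ with $C'=C-1$. Now

$$\int_0^1z(1-z)^{C/2-1}dz\le\frac4{C^2},\qquad C'\int_0^1z^2(1-z)^{C'/2-1}dz=\frac{16}{(C'+2)(C'+4)}\le\frac{16}{C^2}.$$

Combine these bounds with $e^v-1-v\le v^2e^{|v|}/2$. For predictable $|h|\le\bar h$, it follows that

$$\exp\Big\{\int_0^uh\,d(A-B)-8e^{x+1}\int_0^u\bar h^2\,\frac{dB}C\Big\}$$

is a supermartingale. Applying this to (3.10) with both signs completes the proof. □

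Up to a factor that depends only on the data, $w=\varpi e^{\mathcal L_n}$, where

$$\mathcal L_n=\sum_i\Big\{n_i\log\frac{a_i}{\hat a_i}+\sum_l\log\frac{f_i}{\hat f_i}(V_{il})\Big\}.$$

Every subsequence has a further subsequence along which $U_n$, $n^{-1/2}D$ and the $n^{-1/2}(n_i-na_i^0)$ converge jointly in law. By Skorohod's representation, the samples can be placed on one probability space so that this convergence is almost sure. Call this a *convergent version*, and let $U$ be the limit of $U_n$. The assertions of Theorem 3.2 involve only the law of each separate sample, so it suffices to prove them for convergent versions.

PROPOSITION 3.4. (i) *$E^*(\varpi e^{\mathcal L_n})^p=O_P(1)$ for all $1\le p<\infty$, and $\varpi\to\varpi(\theta^0)>0$ in probability.*

(ii) *In a convergent version, the $\Pi^*$-law of $(W_n,\mathcal L_n)$ converges weakly, in probability, to that of $(W,F-\frac12\|KW\|^2)$. Given the limits of the data, $(W,F)$ is centered Gaussian, and for each $\psi\in\mathbb H$,*

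$$\mathbb S_nK\Sigma\psi\to\operatorname{Cov}(F,\langle\psi,W\rangle)+\langle K\Sigma\psi,KU\rangle\quad\text{in probability}. \tag{3.11}$$

PROOF. (i) The convergence of $\varpi$ follows from Propositions 3.1 and 3.3. Its moments are $O_P(1)$ because $g_i$ is bounded, $1\ge\pi_i\ge m^{-1}(\min_{\mathcal E}R_{ji})^{m-1}$, and the Dirichlet parameters are of order $n$. Next,

$$\sum_in_i\log\frac{a_i}{\hat a_i}\le\sum_in_i\log\frac{n_i}{n\hat a_i}\le\sum_i\frac{(n_i-n\hat a_i)^2}{n\hat a_i}\le H.$$

Let $\eta_i$ be the measure with mass $1/\hat f_i(V_{il})$ at each $V_{il}$, minus $k_i$ times Lebesgue measure. Since $\eta_i(\hat f_i)=0$ and $\log z\le z-1$,

$$\sum_l\log\frac{f_i}{\hat f_i}(V_{il})\le\eta_i(f_i)=\frac1{\nu_i}\sum_j\big\{M_{ij}\,\eta_i(G_{ij}-\hat G_{ij})+(M_{ij}-\hat M_{ij})\,\eta_i(\hat G_{ij})\big\}. \tag{3.12}$$

For any bounded $h$ we have

$$\eta_i(h)=-\int\frac h{\hat f_i}\,dD_i+k_i\int h\Big(\frac{f_i^0}{\hat f_i}-1\Big). \tag{3.13}$$

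The function $1/\hat f_i$ is monotone and at most $H$, and $\|\hat f_i-f_i^0\|_2\le H/\sqrt n$. Partial integration and the Cauchy–Schwarz inequality give

$$\eta_i^*\le H(\Omega+\sqrt\rho). \tag{3.14}$$

Propositions 3.2 and 3.3(iii), applied to multiples of $\eta_i$, now show that every exponential moment of $|\eta_i(G_{ij}-\hat G_{ij})|$ is $O_P(1)$.

The same is true of the last term in (3.12). Indeed $|\eta_i(\hat G_{ij})|\le H\sqrt n$, while $|M-\hat M|\lesssim|R-\hat R|$ when $\hat R$ is near $R^0$, and the coordinates of $R$ are Beta variables with parameters of order $n$. On the event

$$\mathcal G=\Big\{\int_0^tG_\kappa\ge\tfrac12\int_0^tG^0_\kappa\ \text{ for all }\kappa\Big\}$$

the $\nu_i$ are bounded below. Hölder's inequality therefore gives $E^*1_{\mathcal G}e^{p\mathcal L_n}=O_P(1)$.

For the complement, apply Proposition 3.3(iii) to $\varepsilon n$ times Lebesgue measure, with $\varepsilon\le\delta/4$. Here $\eta^{*2}\le\varepsilon^2nt\rho$, so

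$$E^*\exp\Big(\varepsilon n\Big|\int_0^t(G-\hat G)\Big|\Big)\le2e^{H\varepsilon^2n},$$

with $H$ free of $\varepsilon$. Taking $\varepsilon$ to be a small multiple of $1/(1+H)$ gives $\Pi^*(\mathcal G^c)\lesssim e^{-n/H}$.

On the other hand, $\sup_\theta\mathcal L_n\le o_P(n)$. To see this, note that a nonincreasing density $f$ on $(0,t)$ satisfies $f(v)\le1/v$. For fixed $\varepsilon>0$, the functions $\log(f+\varepsilon)$ are thus monotone with an integrable envelope, and they form a Glivenko–Cantelli class. Jensen's inequality gives $\int f^0\log\{(f+\varepsilon)/f^0\}\le\varepsilon t$, and $\hat f/f^0\to1$ uniformly. As $\varepsilon$ is arbitrary, the bound follows. Hence $E^*1_{\mathcal G^c}e^{p\mathcal L_n}=o_P(1)$, which proves (i).

(ii) The ratios $a/\hat a$ and $f/\hat f$ tend to 1 uniformly. Taylor's formula gives $\mathcal L_n=F_n-\frac12(1+o_P(1))\mathcal Q_n$, where

$$F_n=\sum_i\Big\{\Big(\frac{n_i}{\hat a_i}-n\Big)(a_i-\hat a_i)+\eta_i(f_i)\Big\},\qquad \mathcal Q_n=\sum_i\Big\{n_i\Big(\frac{a_i}{\hat a_i}-1\Big)^2+\sum_l\Big(\frac{f_i}{\hat f_i}-1\Big)^2(V_{il})\Big\}.$$

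Consider $\mathcal Q_n$ first. Omit the terms with $V_{il}>\sigma$. By Proposition 3.3(ii) and the convergence of the empirical law of $(I,V)$, what remains converges, jointly with $W_n$, to

$$\sum_i\Big\{\frac{\dot a_i(W)^2}{a_i^0}+a_i^0(1-q_i^0)\int_0^\sigma\frac{\dot f_i(W)^2}{f_i^0}\Big\}.$$

This tends to $\|KW\|^2$ as $\sigma\uparrow t$.

For the omitted terms, use $|f/\hat f-1|\le O_P(1)(n^{-1/2}+\sum_\kappa|G_\kappa-\hat G_\kappa|)$ and $\#\{l:V_{il}\ge s\}\le H\rho(s)$. By (3.9), $E^*(G-\hat G)^2(u)\le\int_0^udB/C$, so

$$E^*\sum_{l:V_{il}>\sigma}(G-\hat G)^2(V_{il})\le H\rho(\sigma)\int_0^\sigma\frac{dB}C+H\int_\sigma^t\rho\,\frac{dB}C.$$

The second term is negligible. In the first, $\rho(\sigma)\int_0^\sigma dB/C$ tends to $(t-\sigma)\int_0^\sigma dA^0/y$, which vanishes as $\sigma\uparrow t$ by dominated convergence. Thus $\mathcal Q_n$ converges to $\|KW\|^2$.

Now consider $F_n$. For $x^G$ of bounded variation on $[0,t]$, define the linear functional

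$$T_n(x)=n^{-1/2}\sum_i\Big\{\Big(\frac{n_i}{\hat a_i}-n\Big)\dot a_i(x)+\frac1{\nu^0_i}\sum_j\eta_i\big(M^0_{ij}x^G_{ij}+\dot M_{ij}(x)G^0_{ij}\big)\Big\}.$$

By (3.5) and (3.13), $n^{-1/2}\int_{[s,t)}h_n\,d\eta_i$ converges uniformly in $s$, in probability, whenever $h_n\to h$ as in (3.5). The limit is continuous and depends on $(h_n)$ only through $h$. In particular $n^{-1/2}\eta_i(\hat G-G^0)\to0$, and the equality in (3.12) gives $F_n=T_n(W_n)+o_P(1)$. Also the function $n^{-1/2}\Theta$ of (3.10), for $\eta=\eta_i$, tends uniformly to a continuous function $\Theta^\infty$.

It follows from (3.10) that $\eta_i(G-\hat G)$ converges to $-\int_0^t\Theta^\infty d\xi$, jointly with $W_n$. On $[0,\sigma]$ this is seen by approximating $\Theta^\infty$ uniformly by step functions and using the $L^2$ isometry. The integral over $(\sigma,t]$ has negligible variance, by (3.14) and Proposition 3.2(iii). The same bounds show that $\int(\Theta^\infty)^2dA^0/y<\infty$. The other terms of $T_n(W_n)$ are continuous linear functionals of $W_n$ with convergent coefficients. Hence $(W_n,F_n)$ has a centered Gaussian limit $(W,F)$.

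It remains to identify the covariance. First let $\psi^G$ be bounded, and put $x=\Sigma\psi$. Then $x^G=-G^0v$, where $v(s)=\operatorname{Cov}(\xi(s),\langle\psi,W\rangle)$. This function has a bounded density with respect to $A^0$, so it is continuous and of bounded variation on $[0,t]$. By Fubini's theorem,

$$n^{-1/2}\eta_i(x^G)=-\int n^{-1/2}\Theta\,dv+o_P(1)\to-\int\Theta^\infty dv=\operatorname{Cov}\Big(-\int\Theta^\infty d\xi,\ \langle\psi,W\rangle\Big).$$

Therefore $T_n(x)\to\operatorname{Cov}(F,\langle\psi,W\rangle)$.

Since $n^{-1/2}\eta_i(f_i^0)=n^{-1/2}\eta_i(f_i^0-\hat f_i)\to0$, the second part of $T_n(x)$ equals $n^{-1/2}\sum_i\eta_i(\dot f_i(x))+o_P(1)$. Apply (3.13) to it, expand $1/\hat a_i$ in the first part, and use $\sum_i\dot a_i=0$ and $\int\dot f_i=0$. The result is

$$T_n(x)=\mathbb S_nKx-\sum_i\Big\{\frac{\dot a_i(x)\dot a_i(U)}{a_i^0}+a_i^0(1-q_i^0)\int\frac{\dot f_i(x)\dot f_i(U)}{f^0_i}\Big\}+o_P(1).$$

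The sum is $\langle Kx,KU\rangle$, which proves (3.11) for bounded $\psi^G$. Such $\psi$ are dense in $\mathbb H$. The right side of (3.11) is continuous in $\psi$, and the left side has mean zero and variance $\|K\Sigma\psi\|^2$. The general case follows. □

We can now prove the two theorems.

PROOF OF THEOREM 3.1. Fix the state sequences of the records, and multiply the prior by their probability elements. The powers $M_{ij}^{\tilde N_{ij}}$ turn $\mathrm{Dir}(\beta)$ into a multiple of $\mathrm{Dir}(\beta+\tilde N)$. The initial segments $u$ are integrated against Lebesgue measure, and so may be held fixed. By Hjort's result, the prior of $A_\kappa$ times its factors $G_\kappa(u)$ and $\phi_\kappa(dx)$ equals $\mathrm{Beta}(C_\kappa,B_\kappa)$ times a measure in the $x$'s that is free of the parameter. The only other factors are $\prod\ell$ and the indicators of $v\ge0$, and the latter depend on the data alone. Fubini's theorem gives (a).

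For (b), choose positive weights $\alpha$ on $\mathcal E$ with $\alpha_{i\cdot}=\alpha_{\cdot i}$, such as the stationary flow of any fixed Markov matrix with support $\mathcal E$. The density of $\mathrm{Dir}(\beta+\tilde N)$ relative to $\mathrm{Dir}(\alpha)$ is proportional to $\prod M_{ij}^{\beta_{ij}+\tilde N_{ij}-\alpha_{ij}}$. Substitute $M_{ij}=R_{ji}\pi_j/\pi_i$ and apply Sabot's result. The law of $R$ is seen to be $\mathrm{Dir}((\beta+\tilde N)^{\mathsf T})$ reweighted by

$$\prod_i\pi_i^{\beta_{\cdot i}-\beta_{i\cdot}}\prod_i\pi_i^{\tilde N_{\cdot i}-\tilde N_{i\cdot}}.$$

The second product equals $\prod_{\rm records}\pi_I/\pi_{J_0}$, so it changes $\lambda_{J_0}$ to $\lambda_I$ in each $\ell$. The product of the $\ell$'s becomes

$$\prod_ia_i^{n_i}q_i^{e_i}(1-q_i)^{k_i}\prod_lf_i(V_{il}).$$

Under $\mathrm{Beta}(C_\kappa,B_\kappa)$ the increments after $t$ keep their prior law. Also $\log\{q_i/(1-q_i)\}=\log\tau_i-\log\nu_i$. Before multiplication by the last display, the $q_i$ are thus independent given $(R,G)$, with densities $g_i/\{q_i(1-q_i)\}$. Collecting the factors gives (3.1). □

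PROOF OF THEOREM 3.2. Work in a convergent version. Proposition 3.4(i) supplies uniform integrability. By part (ii) of that proposition, $E^*\varpi e^{\mathcal L_n}$ converges in probability to $\varpi(\theta^0)$ times the mean of $\exp(F-\frac12\|KW\|^2)$. This limit is positive, so (a) follows from the moment bounds.

For the same reason, the posterior law of $W_n$ converges to that of $W$ reweighted by $\exp(F-\frac12\|KW\|^2)$. The factor $e^F$ shifts $W$ by $u=\operatorname{Cov}(F,W)$. The quadratic factor then produces the Gaussian law with covariance $\tilde\Sigma$ and mean

$$\tilde u=(1+\Sigma K^*K)^{-1}u.$$

By (a), Proposition 3.3(ii) and Hölder's inequality, the posterior moments of order $3/2$ of $\|W_n\|$ and $\sup_{[0,\sigma]}|W_n^G|$ are $O_P(1)$. Hence the posterior mean $\sqrt n(\tilde\theta_n-\hat\theta)$ of $W_n$ converges to $\tilde u$ in $\mathbb D$. Subtracting it proves (b).

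It also follows that $\sqrt n(\tilde\theta_n-\theta^0)\to U+\tilde u$. Given $\psi$, let $\psi'=(1+K^*K\Sigma)^{-1}\psi$, so that $\Sigma\psi'=\tilde\Sigma\psi$ and $\langle\psi,\tilde u\rangle=\langle\psi',u\rangle$. By (3.11) and Proposition 3.3(i),

$$\begin{aligned}\langle\psi,U+\tilde u\rangle&=\langle\psi-K^*K\Sigma\psi',U\rangle+\mathbb S_nK\Sigma\psi'+o_P(1)\\&=\langle\psi',U\rangle+\mathbb S_nK\tilde\Sigma\psi+o_P(1)\\&=\mathbb S_n(\zeta+K)(\tilde\Sigma\psi)+o_P(1).\end{aligned}$$

So the estimator is asymptotically linear. By (3.6) and the orthogonality of $\zeta$ and $K$,

$$\mathbb E\big[(\zeta+K)(\tilde\Sigma\psi)\,(\zeta+K)(x)\big]=\langle\psi',x\rangle+\langle K\Sigma\psi',Kx\rangle=\langle\psi,x\rangle. \tag{3.15}$$

Taking $x=\tilde\Sigma\psi$ shows that the limiting variance is $\langle\psi,\tilde\Sigma\psi\rangle$. Thus $U+\tilde u$ has the law of $\tilde W$.

Finally, let $x$ have bounded $h_\kappa$. Consider the submodel with parameters $R^0+\varepsilon x^R$, $q^0+\varepsilon x^q$ and hazards $(1+\varepsilon h_\kappa)\,dA_\kappa^0$ on $[0,t]$. The required $q$ is attained by rescaling the ages beyond $t$. By (2.3) this submodel is differentiable in quadratic mean, with score $(\zeta+K)(x)$, and the derivative of $\theta$ along it is $x$. The influence function $(\zeta+K)(\tilde\Sigma\psi)$ lies in the $L^2$ closure of these scores and satisfies (3.15). These two properties define the efficient influence function [van der Vaart (1998, Section 25.3)], and (c) is proved. □

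**4. Remarks and extensions.** Under squared-error loss, the Bayes estimator of a transition distribution from equilibrium records is

$$\tilde Q_{ij}(s)=E^*\{w\,M_{ij}(1-G_{ij}(s))\}\big/E^*w,\qquad s\le t.$$

Theorem 3.2(a) with $p=2$ shows that, if this ratio is computed by importance sampling from $\Pi^*$, the variance of the normalized weights stays bounded in probability as $n$ grows.

The delta method carries the Gaussian limits over to $M$, to the means $\mu_i$ and to the $Q_{ij}$ on $[0,\sigma]$, with centering at their values at $\tilde\theta_n$. In particular $M_{ij}=Q_{ij}(\infty)$ and $\mu_i$ are estimated at the rate $\sqrt n$, although no sojourn longer than $t$ is ever seen in full.

The weight $w$ cannot be ignored. The reference law alone leads to the covariance $\Sigma$. By (3.2), the full posterior has strictly smaller asymptotic variance for every $\psi$ with $K\Sigma\psi\ne0$.

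The convergence in Theorem 3.2 cannot in general be made uniform on $[0,t]$. If the true hazard rate is bounded away from zero near $t$, then $\int_0^tdA^0/y=\infty$, and $W^G$ is almost surely unbounded near $t$. The same holds for $\tilde W^G$, whose law is equivalent.

The regularity of the prior beyond $t$ enters only through Proposition 3.1. Any prior for the tails, independent across types and of $(M,G)$, would serve if each $\log r_\kappa$ has a positive, bounded and continuous density. Theorem 3.1(a) also covers unequal windows and ordinary records with destination-dependent sojourns, but Theorem 3.2 is proved only for equilibrium windows of a common length.
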